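# A Rank Law for the Message Rate of Voltage Control in Linearized Networks with Slowly Drifting Loads

Claude

*Autonomous unpublished manuscript*

**Abstract—** Voltage control depends on reports from many meters, and these reports travel over slow links. We study how often the meters must report while the loads keep changing. The network model is linear and known, the voltage limits remain feasible, and the loads move each voltage by at most $\Delta$ per step. We assume slow drift: $\epsilon/\Delta$ must exceed a polynomial in the number of meters and the inverse relative accuracy. We design a controller, driven by one-bit threshold alarms, that respects the reactive power limits and, after a start-up period, keeps every voltage within $\epsilon$ of its limits, up to meter errors. Simultaneously for all sets $\mathcal S$ of meters, the meters in $\mathcal S$ send at most $3\,\mathrm{rk}(\mathcal S)\Delta/\epsilon$ alarms per step in the long run, where $\mathrm{rk}(\mathcal S)$ is the rank of their rows of the sensitivity matrix. If each such row is repeated in $\mathcal S$ and $\epsilon$ is small, every deterministic scheme needs about one sixth as many messages in the worst case. When alarms are relayed along the power lines to the inverters, each line carries at most $3\Delta/\epsilon$ one-bit messages per step, in radial and meshed networks of any size. Coordination among the inverters is not counted. It uses a separate link or, with precise meters, small voltage pulses.

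## I. Introduction

Solar generation and electric vehicles make the voltages of a distribution network change throughout the day. Inverters can counteract these changes with reactive power, but they must learn where a limit is in danger. Most of that information arises at meters that have no inverter and only a narrowband link.

Standard local controllers can settle at infeasible voltages [2], which has motivated controllers that communicate. Magnússon, Qu, Fischione, and Li [1] showed that two bits per step between neighbors suffice on a linearized radial network with constant loads. Their algorithm reaches accuracy $\epsilon$ in $O(1/\epsilon^2)$ steps, with a constant that depends on the size and conditioning of the network. They left open both the trade-off between data rate and performance and the analysis under changing loads. Other work enforces the reactive power limits at all times [3], [4], preserves linear convergence under quantization [5], bounds tracking errors [6], or communicates only during overvoltages [7]. To our knowledge, none of it gives matching bounds on the traffic needed to keep the voltages feasible indefinitely.

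Data-rate theorems answer the corresponding question for stabilization, including with several sensors [8], [9] and with free silence [10]. Their thresholds come from unstable modes, which our static plant does not have. The natural baseline here is for each meter to report whenever its load-induced voltage has moved by about $\epsilon$ [11]. A set $\mathcal S$ of meters then sends on the order of $|\mathcal S|\Delta/\epsilon$ messages per step.

In this paper, we show that for slow drift the number of meters can be replaced by their rank. A single controller achieves this for all sets of meters at once, with the absolute constant 3. It also tracks the optimum of a convex cost whose optimal value drifts slowly. For sets with repeated rows and small $\epsilon$, a converse matches the rate within a factor of about 6. In a power network, the rank of a set of buses without inverters is at most the number of lines that leave it. The traffic per line therefore does not grow with the network, even if the network is meshed.

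The controller is a cutting-plane method. Cutting planes were used for tracking with few messages by Yi and Zhang [12]. The closest techniques are those of Dong *et al.* [13] and Ghadiri *et al.* [14], which use the entropic barrier [15] to bound the number of oracle calls for a static sum of convex functions. The weighted bound of [14] scales with the total weighted dimension of all terms and with $\log(1/\epsilon)$. We place the barriers on a nested family of projections, so that only the weight of a basis appears. A dilation argument removes the logarithm from the long-run rate. The weights are adapted by the max-weight principle of [16].

These are results on fundamental limits. The schedule requires far faster sampling than is practical, computation is not optimized, and no claim is made for nonlinear power flow.

### A. Notation

Inequalities between vectors hold entrywise. We write $[x]_+$ for the positive part of $x$, $\mathbf 1_{\mathcal S}$ for the indicator vector of $\mathcal S$, and $\|\cdot\|$ for the Euclidean norm. A *body* is a compact convex set with nonempty interior. We set $\gamma=-\ln(1-1/e)$, so that $0.458<\gamma<1/2$.

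## II. System Model and Problem Formulation

### A. System Model: Linearized Network with Drifting Loads

There are $n$ inverters and a set $\mathcal N=\{1,\dots,N\}$ of meters. At step $t$ the metered voltages are

$$v(t)=Aq(t)+d(t),\qquad q(t)\in\mathcal Q=[q^{\min},q^{\max}]. \tag{1}$$

Here $q(t)$ is the controlled reactive power, $q^{\min}<q^{\max}$, and $d(t)$ is the effect of the loads. Unless stated otherwise, $A\in\mathbb R^{N\times n}$ is any matrix without zero rows. Let $\mathrm{rk}(\mathcal S)$ be the rank of the rows indexed by $\mathcal S\subseteq\mathcal N$, and let $r=\mathrm{rk}(\mathcal N)$. A *basis* is a set of $r$ meters with independent rows.

A *power network* is the following special case. The meters are buses that form a connected graph, joined to a feeder bus $0$. The inverters sit at a nonempty set $\mathcal I\subseteq\mathcal N$. Let $Y$ be the Laplacian with weight $1/(2x_{ij})$ on a line of reactance $x_{ij}>0$, with bus $0$ deleted. Then $Y$ is positive definite and $Y^{-1}$ has positive entries. The matrix $A$ consists of the columns of $Y^{-1}$ indexed by $\mathcal I$. For radial networks this is the linearized branch flow model used in [1].

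### B. Online Voltage Regulation Problem

We write the limits $v^{\min}\le v\le v^{\max}$ as

$$a_l^{\mathsf T}q\le b_l(t),\qquad l=1,\dots,2N, \tag{2}$$

where each $a_l^{\mathsf T}$ is a row of $A$ or its negative. The violation at step $t$ is

$$\mathrm{viol}(t)=\max_l\,[a_l^{\mathsf T}q(t)-b_l(t)]_+ .$$

Let $f$ be a continuous convex cost on $\mathcal Q$, such as the loss in [1]. Let $f^\star(t)$ be its minimum over $\mathcal Q$ subject to (2).

**Assumption 1.** There are known $\Delta,\Lambda>0$ such that, for every $t$, some $q\in\mathcal Q$ satisfies (2), and

$$\|d(t+1)-d(t)\|_\infty\le\Delta,\qquad |f^\star(t+1)-f^\star(t)|\le\Lambda\Delta .$$

We call such $d$ *admissible*. For pure regulation, $f=0$ and the last condition is void. If the limits can always be met with margin $\mu>0$, it holds with any $\Lambda\ge(\max f-\min f)/\mu$. To see this, mix the optimizer at one step with a point of margin $\mu$ at the adjacent step, giving the latter the weight $\Delta/(\Delta+\mu)$.

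Fix $\epsilon>0$, and let $M\ge\epsilon$ satisfy

$$\|A(q-q')\|_\infty\le M,\qquad |f(q)-f(q')|\le\Lambda M\qquad\text{for all }q,q'\in\mathcal Q .$$

In each step, the controller applies $q(t)$. Each meter then reads its own voltage, with error at most $\sigma\ge0$, and either sends a message to the controller or stays silent. All parties are deterministic and share a clock. The controller knows the model but not $d$. As is usual in data-rate theorems, its commands to the inverters are not counted.

A scheme *achieves accuracy* $\epsilon$ if there is $t_0$ such that $\mathrm{viol}(t)\le\epsilon$ for all $t\ge t_0$ and all admissible $d$.

## III. Voltage Control with Rank-Limited Alarms

### A. Algorithm

The algorithm uses the constants

$$\rho=0.9\epsilon,\quad \rho_f=25\Lambda\epsilon,\quad \eta=\frac{\epsilon}{80},\quad \theta=\sigma+\eta,\quad J=\Big\lceil \frac{160rM}{\epsilon}\Big\rceil,\quad L=\Big\lceil \frac M\eta\Big\rceil .$$

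*Schedule.* Time is divided into *slots* of $h\ge1$ steps. The injection is constant during a slot, and only the meter that owns the slot may send. With direct links one can take $h=1$.

- A *sweep* consists of $N$ *guard slots*, one for each meter.
- The *turn* of meter $j$ consists of $JL$ sweeps followed by one *test slot* owned by $j$.
- A *round* consists of one turn of each meter.
- An *epoch* consists of one idle slot followed by $J$ rounds.

An epoch thus lasts

$$P=h\big(1+JN(JLN+1)\big)=O\big(hN^2r^2(M/\epsilon)^3\big)$$

steps. A *frame* consists of $F$ epochs, where $F$ is the least integer with

$$G:=FP\Delta/\epsilon\ \ge\ 100\max\{M/\epsilon,\,N^2\}. \tag{3}$$

*Search set.* The controller keeps an upper estimate $\beta$ of $b$ and a lower estimate $\tau$ of $f^\star$. They define

$$\mathcal K(\beta,\tau)=\{q\in\mathcal Q:\ a_l^{\mathsf T}q\le\beta_l+\rho\ \text{ for all }l,\ \ f(q)\le\tau+\rho_f\}.$$

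We also write $\underline f(\beta)=\min\{f(q):q\in\mathcal Q,\ a_l^{\mathsf T}q\le\beta_l\text{ for all }l\}$.

*Weighted center.* Each frame has a price vector $u\in\mathbb R^N_+$. Let $\phi(u)$ be the largest total price of a basis, and set

$$w_j=u_j+\frac{\phi(u)+1}{20r}. \tag{4}$$

Scan the meters in order of nonincreasing $w_j$, and keep each meter whose row is independent of those already kept. This gives a basis $\mathcal B=\{j_1,\dots,j_r\}$. Let $\Pi_i$ consist of rows $j_1,\dots,j_i$ of $A$. Set $\omega_i=w_{j_i}-w_{j_{i+1}}$ for $i<r$, and $\omega_r=w_{j_r}$. For bodies $\mathcal C\subset\mathbb R^i$ and $\mathcal K\subset\mathbb R^n$, define

$$H_{\mathcal C}(x)=\inf_{\xi\in\mathbb R^i}\Big\{\ln\int_{\mathcal C}e^{\xi^{\mathsf T}y}\,dy-\xi^{\mathsf T}x\Big\},$$

$$\Psi(\mathcal K)=\max_{q\in\mathcal K}\sum_{i:\,\omega_i>0}\omega_i\,H_{\Pi_i\mathcal K}(\Pi_iq). \tag{5}$$

The *center* of $\mathcal K$ is a maximizer in (5), selected by a fixed rule. In the algorithm, $c$ always denotes the center of the current search set.

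---

**VC-RA Algorithm: Voltage Control with Rank-Limited Alarms**

---

**a) Initialization:** Set $\beta_l=+\infty$ for all $l$, $\tau=\min_{\mathcal Q}f$, and the backlog $z=0\in\mathbb R^N$.

**b) Start of a Frame:** Set $u=z$.

**c) Local Measurement:** In the first step of its slot, a meter compares its reading with its limits. It sends the bit "high" or "low" if a limit is exceeded by more than $\rho+\theta$ in a test slot, or by more than $\rho+3\theta+\eta$ in a guard slot.

**d) Control:** Throughout epoch $0$, apply $c$. In later epochs, apply $c$ in test slots, and otherwise apply the base point $p$ from step f), except during an *approach*.

An approach starts at the beginning of each turn. In its $i$-th sweep, for $i=1,\dots,L$, apply $p+(i/L)(c-p)$. If an alarm occurs, abandon the approach, apply $p$ for the rest of that sweep, and then start a new approach.

**e) Alarm:** After an alarm for limit $l$, set $\beta_l\leftarrow a_l^{\mathsf T}c-\rho$ and then $\tau\leftarrow\max\{\tau,\underline f(\beta)\}$.

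**f) End of an Epoch:** Let $p$ be the center used in a round of this epoch that had no alarm. Set $\beta\leftarrow\beta+P\Delta\mathbf 1$ and then $\tau\leftarrow\max\{\tau-\Lambda P\Delta,\underline f(\beta)\}$.

**g) End of a Frame:** Let $y_j$ be the number of alarms from meter $j$ in this frame. Set $z\leftarrow[z+y-2.9G\,\mathbf 1_{\mathcal B}]_+$.

---

The meters are clocked comparators. They need no network model and receive no messages. Test slots certify the center, and guard slots make it safe to move there.

### B. Main Results

All upper bounds below require the slow-drift condition

$$\epsilon/\Delta\ \ge\ 80P. \tag{6}$$

Faster sampling reduces $\Delta$ without changing the drift per second. Thus (6) is a condition on the sampling period, while the alarm rates per second do not depend on that period. Below, $B$ denotes a quantity bounded by a polynomial in $N$ and $M/\epsilon$.

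**Theorem 1 (Rank Law).** *Under Assumption 1 and condition (6), the VC-RA Algorithm is well defined, and $q(t)\in\mathcal Q$ for all $t$. For all $t\ge P$,*

$$\mathrm{viol}(t)\le\epsilon+4\sigma,\qquad f(q(t))\le f^\star(t)+26\Lambda\epsilon. \tag{7}$$

*For every $\mathcal S\subseteq\mathcal N$, the number of alarms from $\mathcal S$ in any $T$ consecutive steps is at most*

$$3\,\mathrm{rk}(\mathcal S)\,\frac{T\Delta}{\epsilon}+B. \tag{8}$$

For pure regulation, the worst-case drift $T\Delta$ can be replaced by the drift that actually occurs. In particular, constant loads then cause only finitely many alarms.

**Corollary 1.** *Let $f=0$. Under the hypotheses of Theorem 1, a variant of the algorithm keeps $q(t)\in\mathcal Q$ and satisfies (7) for $t\ge P$. Up to any step $T$, every set $\mathcal S$ sends at most*

$$\frac{6\,\mathrm{rk}(\mathcal S)}{\epsilon}\sum_{t<T}\|d(t+1)-d(t)\|_\infty+B$$

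*alarms.*

Call $\mathcal S$ *paired* if each of its meters has the same row of $A$ as another meter in $\mathcal S$. For example, all buses on a lateral without inverters have the same row. The next theorem allows messages of any length. It also lets the controller broadcast anything to the meters, for free, after each step.

**Theorem 2 (Converse).** *Let $f=0$, $\sigma=0$, and $v^{\min}<v^{\max}$. There is $\epsilon_*>0$, depending only on $A$ and the limits, such that the following holds when $\epsilon+\Delta\le\epsilon_*$. Consider any deterministic scheme that achieves accuracy $\epsilon$.*

*a) For every paired $\mathcal S$, some admissible $d$ makes $\mathcal S$ send, in the long run, at least*

$$\frac{\mathrm{rk}(\mathcal S)}{2}\cdot\frac{\Delta}{\epsilon+\Delta}$$

*messages per step.*

*b) If $n=1$, $A=\mathbf 1$, and $N$ is even, some admissible $d$ forces a total long-run rate of at least $N\Delta^2/(8(\epsilon+\Delta)^2)$.*

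Part a) matches the rate in (8) within the factor $6(1+\Delta/\epsilon)$. Part b) shows that some slow-drift condition is necessary: for $\Delta\le\epsilon$, that rate is unattainable in general unless $\epsilon/\Delta\ge N/96$.

### C. Implementation over the Power Lines

Suppose now that the meters form a connected communication graph and also act as relays. Each link carries at most one bit per step, and only a nonempty set of *gateways* is attached to the controller. Let $\partial\mathcal S$ be the set of links between $\mathcal S$ and $\mathcal N\setminus\mathcal S$.

**Theorem 3 (Cut Condition).** *Suppose that numbers $\kappa_e\ge1$ satisfy*

$$\sum_{e\in\partial\mathcal S}\kappa_e\ge\mathrm{rk}(\mathcal S)\quad\text{for every }\mathcal S\text{ without gateways}. \tag{9}$$

*Let Assumption 1 and (6) hold with $h\ge2N^2+3$. Then, with suitable prices and routes, the algorithm keeps $q(t)\in\mathcal Q$ and satisfies (7) for $t\ge P$. In any $T$ consecutive steps, link $e$ carries at most $3\kappa_eT\Delta/\epsilon+B$ one-bit messages, including routing information.*

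**Corollary 2 (Power Networks).** *Consider a power network, radial or meshed. Take the lines within $\mathcal N$ as links and $\mathcal I$ as the gateways.*

*a) Condition (9) holds with $\kappa_e=1$. Under the other hypotheses of Theorem 3, each line therefore carries at most $3\Delta/\epsilon$ one-bit messages per step in the long run.*

*b) Let $a_*=\min_{i,j\in\mathcal I}A_{ji}(q_i^{\max}-q_i^{\min})$. If also $\Delta+\sigma<\epsilon a_*/(320M)$, the same guarantees hold without a central controller. The inverter buses need the model, but every bus observes only its own voltage and the messages of its neighbors.*

*c) Suppose that removing a line separates at least two buses, none with an inverter, from bus $0$. Under the hypotheses of Theorem 2, every deterministic scheme must, in the worst case, send at least $\Delta/(2(\epsilon+\Delta))$ messages per step over that line.*

**Remark 1 (Timing).** An alarm identifies its sender by its slot, so timing carries information. To charge for this, measure a link by the exponential growth rate of the number of different sequences that it can carry.

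Choose $h$ as large as (6) permits. Then $\epsilon/(h\Delta)$ is polynomial in $N$ and $M/\epsilon$. An alarm crosses a link in one of at most $4N$ ways within its slot, given by its sign, direction, and offset. Counting the sets of used slots bounds the rate of link $e$ by $O\big(\kappa_e(\Delta/\epsilon)\log(2NM/\epsilon)\big)$ bits per step.

Conversely, let $\mathcal S$ be paired and without gateways. In each window of the proof of Theorem 2a), the $2^{\mathrm{rk}(\mathcal S)}$ sign patterns must produce different traffic on $\partial\mathcal S$. This cut therefore needs $\mathrm{rk}(\mathcal S)\Delta/(2(\epsilon+\Delta))$ bits per step. In this measure the two bounds agree up to a logarithmic factor.

## IV. Analysis

### A. Preliminaries: The Weighted Potential

Let $W=\sum_{j\in\mathcal B}w_j$. By (4) and Lemma 3 in Appendix A,

$$W=1.05\,\phi(u)+0.05,\qquad \frac{W}{21r}\le w_j\le W\quad\text{for all }j\in\mathcal N. \tag{10}$$

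The main step is the following result, proved in Appendix B. A cut lowers $\Psi$ in proportion to the weight of its meter, whereas a dilation raises $\Psi$ only in proportion to the weight of a basis.

**Proposition 1.** *Every body $\mathcal K$ has a center $c$. Moreover:*

*a) $\Psi$ is monotone under inclusion, and $\Psi(x+\lambda\mathcal K)=\Psi(\mathcal K)+W\ln\lambda$ for $x\in\mathbb R^n$ and $\lambda>0$.*

*b) If $a^{\mathsf T}$ is row $j$ of $A$ or its negative, then every body $\mathcal K'\subseteq\{q\in\mathcal K:a^{\mathsf T}q\le a^{\mathsf T}c\}$ satisfies $\Psi(\mathcal K')\le\Psi(\mathcal K)-\gamma w_j$.*

We say that $\mathcal K'$ *shrinks into* $\mathcal K$ about $\hat q$ with factor $\lambda\ge1$ if $\hat q+(q-\hat q)/\lambda\in\mathcal K$ for all $q\in\mathcal K'$. In that case, part a) gives

$$\Psi(\mathcal K')\le\Psi(\mathcal K)+W(\lambda-1). \tag{11}$$

### B. Proof of Theorem 1

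For epoch $k$, set $g_l^k(q)=a_l^{\mathsf T}q-b_l(kP)$. By (6) we have $P\Delta\le\eta$. Hence the excess over limit $l$ that a meter reads in epoch $k$ is within $\theta$ of $g^k_l(q(t))$. Call an alarm for limit $l$ *valid* if $g_l^k(c)>\rho$.

**Proposition 2.** *As long as all alarms are valid, the search set is a body, and in epoch $k$*

$$\beta\ge b(kP),\qquad \underline f(\beta)\le\tau\le f^\star(kP). \tag{12}$$

*In any part of a frame that contains $s$ executions of step f), the alarm counts $y$ satisfy*

$$\gamma\,w^{\mathsf T}y\le1.2\,W\,(M+sP\Delta)/\epsilon. \tag{13}$$

*Proof.* A valid alarm sets $\beta_l>b_l(kP)$, and step f) covers the drift of $b$ and $f^\star$ during one epoch. Also, $\beta\ge b(kP)$ implies $\underline f(\beta)\le f^\star(kP)$. This proves (12) by induction.

By (12), there is always a *witness* $\hat q\in\mathcal Q$ with $a_l^{\mathsf T}\hat q\le\beta_l$ for all $l$ and $f(\hat q)\le\tau$. We use it to bound the range of $\Psi$ and its changes.

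*Range.* The box $\mathcal Q$ shrinks into $\mathcal K(\beta,\tau)$ about $\hat q$ with factor $M/\rho$. Thus the search set is a body, and

$$\Psi(\mathcal Q)-WM/\rho\le\Psi(\mathcal K(\beta,\tau))\le\Psi(\mathcal Q). \tag{14}$$

*Step f).* This step does not increase $\tau$. The new set shrinks into the old one about the old witness with factor $1+P\Delta/\rho$. So $\Psi$ rises by at most $WP\Delta/\rho$.

*Step e).* Suppose that an alarm from meter $j$ changes $(\beta,\tau)$ to $(\beta',\tau+\delta)$. Since $c\in\mathcal K(\beta,\tau)$, we have $\beta'\le\beta$. We claim that

$$\Psi(\mathcal K(\beta',\tau+\delta))\le\Psi(\mathcal K(\beta,\tau))-\gamma w_j+2W\delta/\rho_f. \tag{15}$$

If $\delta\le\rho_f/2$, put $\lambda=\rho_f/(\rho_f-\delta)\le1+2\delta/\rho_f$. Because $\delta+\rho_f/\lambda=\rho_f$, the new set shrinks into $\mathcal K(\beta',\tau)$ about the new witness with factor $\lambda$. In particular, $\mathcal K(\beta',\tau)$ is a body. It lies in $\mathcal K(\beta,\tau)\cap\{q:a_l^{\mathsf T}q\le a_l^{\mathsf T}c\}$, so Proposition 1b) and (11) give (15).

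If $\delta>\rho_f/2$, the new set shrinks into $\mathcal K(\beta,\tau)$ about the old witness with factor $1+\delta/\rho_f$. Then (15) follows from (11) and $\gamma w_j\le W/2\le W\delta/\rho_f$.

*Summation.* The level $\tau$ stays in $[\min f,\max f]$ and falls by at most $\Lambda P\Delta$ in each step f). Its increases therefore total at most $\Lambda(M+sP\Delta)$. Adding all changes of $\Psi$ and using (14), we obtain

$$\gamma\,w^{\mathsf T}y\le W(M+sP\Delta)\Big(\frac1\rho+\frac{2\Lambda}{\rho_f}\Big).$$

The last factor is below $1.2/\epsilon$, which proves (13). ∎

**Proposition 3.** *All alarms are valid, each epoch has fewer than $J$ alarms, and for $t\ge P$*

$$\mathrm{viol}(t)\le\rho+4\sigma+7\eta,\qquad f(q(t))\le f^\star(t)+\rho_f+2\Lambda\eta. \tag{16}$$

*Proof.* We use induction on the epoch $k$. For $k\ge1$, the induction hypothesis includes

$$g_l^k(p)\le\rho+2\theta+\eta\quad\text{for all }l. \tag{17}$$

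*Validity.* An alarm raised while $c$ is applied is valid, since both thresholds are at least $\rho+\theta$. This covers epoch $0$ and all test slots. By (17), no guard alarm occurs at $p$. A guard alarm at a point $q$ of an approach gives

$$g_l^k(q)>\rho+2\theta+\eta\ge g_l^k(p).$$

Since $g_l^k$ is affine and $q$ lies between $p$ and $c$, it follows that $g_l^k(c)\ge g_l^k(q)>\rho$.

*Next base point.* By (10) and (13) with $s=0$, the epoch has at most $56rM/\epsilon<J$ alarms. One of its $J$ rounds is therefore silent. The center is constant in that round and passes the test of every meter, so it satisfies $g_l^k\le\rho+2\theta$ for all $l$. This gives (17) for $k+1$.

*Voltages.* Let $k\ge1$. Fewer than $J$ approaches are abandoned, so every turn completes an approach before its test slot. The point $p$, and every point that has passed a silent sweep, satisfies $g_l^k\le\rho+4\theta+\eta$. One further increment of an approach adds at most $M/L\le\eta$. The drift within the epoch adds at most $\eta$. This proves the first bound in (16).

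*Cost.* By (12), every center of epoch $k$ has cost at most $f^\star(kP)+\rho_f$. Every applied point is a convex combination of centers from epochs $k-1$ and $k$. The second bound follows from convexity and Assumption 1. ∎

Since $\rho+8\eta=\epsilon$, (16) implies (7). All applied points lie in $\mathcal Q$ by convexity.

It remains to count the alarms. For any part of a frame, (3) and (13) give $w^{\mathsf T}y\le1.212\,GW/\gamma\le2.65\,GW$. By (10), for every price vector $u$,

$$u^{\mathsf T}y\le G\big(2.8\,\phi(u)+1\big),\qquad \|y\|_1\le56rG. \tag{18}$$

The algorithm uses $u=z$, and $z^{\mathsf T}\mathbf 1_{\mathcal B}=\phi(z)\ge\|z\|_\infty$ by Lemma 3. Therefore

$$z^{\mathsf T}\big(y-2.9G\,\mathbf 1_{\mathcal B}\big)\le G-0.1G\|z\|_\infty .$$

The minimality of $F$ gives $G\le100\max\{M/\epsilon,N^2\}+1$. By Lemma 4, the backlog is thus bounded by a polynomial in $N$ and $M/\epsilon$.

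A basis contains at most $\mathrm{rk}(\mathcal S)$ meters of $\mathcal S$. By step g), $\mathcal S$ therefore sends at most $2.9G\nu\,\mathrm{rk}(\mathcal S)+\sup\|z\|_1$ alarms in $\nu$ consecutive frames. A window of $T$ steps contains at most $T/(FP)=T\Delta/(G\epsilon)$ whole frames, together with parts of at most two others. Those parts are bounded by (18). This proves (8). ∎

### C. Proof of Corollary 1

We change the algorithm in three places.

- Step f) leaves $\beta$ unchanged.
- After the cut in step e), all entries of $\beta$ are raised by the least $\delta\ge0$ for which a witness exists. The level stays at $\tau=0$.
- A frame ends with the first epoch in which its accumulated raises reach $G\epsilon$, and step g) uses $2G$ in place of $G$.

Let $\bar b_l=\min\{b_l(kP),\max_{q\in\mathcal Q}a_l^{\mathsf T}q\}$ and $E=\max_l[\bar b_l-\beta_l]_+$. Initially $E=0$, and $E\le M$ whenever a witness exists. A valid cut does not increase $E$. A raise satisfies $\delta\le E$, because the true limits are feasible, and it lowers $E$ by $\delta$. A change of epoch increases $E$ by at most the change of $d$ in the maximum norm. Hence the raises total at most $M$ in one epoch, and at most $\sum_{t<T}\|d(t+1)-d(t)\|_\infty$ up to step $T$.

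Bound (14) is unchanged, and both cases in the proof of (15) apply with $\rho$ in place of $\rho_f$. If the raises in a part of a frame total $\Sigma$, we obtain

$$\gamma\,w^{\mathsf T}y\le W(M+2\Sigma)/\rho .$$

An epoch thus has at most $153rM/\epsilon<J$ alarms, and the proof of Proposition 3 applies. In a frame, $\Sigma\le G\epsilon+M$, so (18) holds with $2G$. Each completed frame uses raises of at least $G\epsilon$. The backlog argument now gives the result. ∎

### D. Proof of Theorem 2

Let $m=\lfloor\epsilon/\Delta\rfloor+1$, so that $\epsilon<m\Delta\le\epsilon+\Delta$. Divide the time after $t_0$ into windows of $2m$ steps. In each window, let $\zeta(t)$ rise from $0$ to $m\Delta$ at speed $\Delta$ and then return to $0$. Before $t_0$, set $\zeta=0$. Fix an interior point $q^0$ of $\mathcal Q$.

a) Choose $\mathrm{rk}(\mathcal S)$ pairs of meters in $\mathcal S$ such that pair $i$ has a common row $\alpha_i^{\mathsf T}$ and these rows are independent. Choose $d$ so that the voltages of pair $i$ differ from the upper limit of its first meter, and from the lower limit of its second meter, by the same amount

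$$e_i(t)=\alpha_i^{\mathsf T}(q(t)-q^0)+s_i\zeta(t).$$

The signs $s_i\in\{-1,1\}$ are chosen anew in each window. For every other meter, hold $d_j$ at the value that centers its voltage when $q=q^0$. For small $\epsilon_*$, some $q$ near $q^0$ makes all $e_i$ zero and meets all other limits. So $d$ is admissible, and $\mathrm{viol}(t)\ge\max_i|e_i(t)|$.

We choose the signs by simulating the window step by step, starting with all signs undecided. If an undecided pair would send a message in the current step under one of its two signs, we fix that sign. A meter sees only its own readings and the earlier broadcasts. By induction, the messages and injections so far are the same for all values of the undecided signs.

Suppose that pair $i$ is still undecided when $\zeta$ peaks. The same injection is then applied for $s_i=1$ and $s_i=-1$, and one of these gives $|e_i|\ge m\Delta>\epsilon$. This contradicts the accuracy of the scheme. Every pair thus sends a message in every window, and the rate is at least $\mathrm{rk}(\mathcal S)/(2m)$.

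b) Give half of the meters the voltage $v_j^{\max}+(q-q^0)-\zeta$ and the other half $v_j^{\min}+(q-q^0)+\zeta$. Call this the default run of the window. To *flip* a meter is to reverse the sign of its $\zeta$. For small $\epsilon_*$, flipping any subset of one half keeps $d$ admissible, since $q=q^0+\zeta$ or $q=q^0-\zeta$ is feasible.

By symmetry, suppose that $q\le q^0$ at the peak of the default run. If at least $N/4$ meters of the second half send a message in that run, choose it. Otherwise, at least $N/4$ of them are silent. When flipped alone, each of these must send within $m$ steps, or else its violation reaches $m\Delta$. At least $N/(4m)$ of them send their first message at the same step. Flip exactly those. The controller sees the default run until that step, so they all send.

Each window thus has at least $N/(4m)$ messages, and the rate is at least $N/(8m^2)$. ∎

### E. Proof of Theorem 3

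The controller now keeps a backlog $z_e$ for each link. At the start of a frame it treats the backlogs as lengths, and lets $u_j$ be the distance from meter $j$ to the gateways. It computes a shortest-path forest and encodes it in $N^2$ bits. It sends these bits down a fixed spanning forest during the first idle slot, which takes at most $N^2+N\le h$ steps.

Alarms follow the shortest-path forest and arrive within their slot. Proposition 3 and (18) hold for arbitrary prices, so they still apply.

Let $y'_e$ be the number of alarms that cross link $e$ during the frame. Then $z^{\mathsf T}y'=u^{\mathsf T}y$. For $s\ge0$, the set $\{j:u_j>s\}$ has no gateway. Lemma 3 and (9) therefore give

$$\phi(u)=\int_0^\infty\mathrm{rk}(\{j:u_j>s\})\,ds\le\sum_{e=\{i,j\}}\kappa_e|u_i-u_j|\le\kappa^{\mathsf T}z .$$

Update the backlog by $z\leftarrow[z+y'-2.9G\kappa]_+$. We may assume $\kappa_e\le N$, since this truncation preserves (9). By (18) and $\kappa_e\ge1$,

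$$z^{\mathsf T}(y'-2.9G\kappa)\le G-0.1G\|z\|_\infty ,$$

so Lemma 4 bounds the backlog. In $\nu$ consecutive frames, link $e$ carries at most $2.9G\kappa_e\nu+\sup z_e$ alarms and $\nu N^2\le0.01G\nu$ routing bits. The bound for arbitrary windows follows as in Theorem 1. ∎

### F. Proof of Corollary 2

a) Let $\mathcal S\cap\mathcal I=\emptyset$ and $\mathcal T=\mathcal N\setminus\mathcal S$. The rows of $YA$ indexed by $\mathcal S$ vanish, so

$$A_{\mathcal S}=-Y_{\mathcal{SS}}^{-1}\,Y_{\mathcal{ST}}\,A_{\mathcal T}.$$

The matrix $Y_{\mathcal{ST}}$ has $|\partial\mathcal S|$ nonzero entries. Hence $\mathrm{rk}(\mathcal S)\le|\partial\mathcal S|$.

b) Every inverter bus runs a copy of the controller. The copies agree if, in each slot, they all learn whether an alarm arrived and what its sign was.

The last three steps of the slot are used for this. The first provides a reference reading. The bus $i$ that received the alarm shifts its injection toward its farther limit by $(\eta/M)(q_i^{\max}-q_i^{\min})$. It does so only in the second step for "high", and only in the third for "low".

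Without a shift, a reading differs from the reference by at most $2(\Delta+\sigma)$. A shift changes the voltage at every inverter bus by at least $\eta a_*/M>4(\Delta+\sigma)$, so all copies detect it. The shift stays in $\mathcal Q$ and changes any voltage by at most $\eta$. By convexity, it raises the cost by at most $2\Lambda\eta$. Thus (16) still implies (7).

c) The separated buses share one nonzero row of $A$. Apply the proof of Theorem 2a) to one pair among them. Treat all separated buses as a single sender, and the rest of the network as the controller. ∎

## V. Conclusion

For linear networks with slowly drifting loads, the number of messages that a set of meters must send is bounded in terms of its rank, regardless of its size. One-bit alarms attain this bound for all sets at once. It is tight within a constant factor for paired sets and small $\epsilon$, and it gives a rate per power line that is independent of the network. Open problems are to 1) narrow the gap between condition (6) and Theorem 2b), 2) find the exact rate for unpaired sets and when timing is charged, and 3) treat nonlinear power flow.

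## References

[1] S. Magnússon, G. Qu, C. Fischione, and N. Li, "Voltage control using limited communication," arXiv:1704.00749.

[2] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control Netw. Syst.*, 2019.

[3] G. Qu and N. Li, "Optimal distributed feedback voltage control under limited reactive power," arXiv:1810.11121.

[4] S. Magnússon, G. Qu, and N. Li, "Distributed optimal voltage control with asynchronous and delayed communication," arXiv:1903.01065.

[5] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," *IEEE Trans. Signal Process.*, 2020.

[6] E. Dall'Anese and A. Simonetto, "Optimal power flow pursuit," arXiv:1601.07263.

[7] F. Olivier, P. Aristidou, D. Ernst, and T. Van Cutsem, "Active management of low-voltage networks for mitigating overvoltages due to photovoltaic units," *IEEE Trans. Smart Grid*, 2016.

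[8] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, 2007.

[9] A. S. Matveev and A. V. Savkin, "Multirate stabilization of linear multiple sensor systems via limited capacity communication channels," *SIAM J. Control Optim.*, 2005.

[10] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, 2017.

[11] M. Miskowicz, "Send-on-delta concept: An event-based data reporting strategy," *Sensors*, 2006.

[12] K. Yi and Q. Zhang, "Multidimensional online tracking," *ACM Trans. Algorithms*, 2012.

[13] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811.

[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

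[15] S. Bubeck and R. Eldan, "The entropic barrier: A simple and optimal universal self-concordant barrier," *COLT*, 2015.

[16] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[17] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, 2007.

## Appendix A: Auxiliary Lemmas

The first two lemmas are quoted from the literature. The function $-H_{\mathcal C}$ is the entropic barrier of $\mathcal C$.

**Lemma 1 ([15]).** *For a body $\mathcal C$, the function $H_{\mathcal C}$ is concave and upper semicontinuous. It is finite and differentiable on the interior of $\mathcal C$ and equals $-\infty$ elsewhere. At an interior point $x$, the infimum that defines it is attained at $\xi=-\nabla H_{\mathcal C}(x)$, and the density proportional to $e^{\xi^{\mathsf T}y}$ on $\mathcal C$ has mean $x$.*

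**Lemma 2 (Grünbaum's inequality for log-concave densities [17]).** *Under a log-concave probability density, every halfspace whose boundary contains the mean has probability between $1/e$ and $1-1/e$.*

The next two are standard facts about greedy bases and backlogs, and we include their proofs.

**Lemma 3.** *The basis $\mathcal B$ of Section III-A satisfies*

$$\sum_{j\in\mathcal B}u_j=\phi(u)=\int_0^\infty\mathrm{rk}(\{j:u_j>s\})\,ds\ \ge\ \|u\|_\infty .$$

*Proof.* Let $\mathcal S_s=\{j:u_j>s\}$. Any basis has at most $\mathrm{rk}(\mathcal S_s)$ elements in $\mathcal S_s$. The scan visits $\mathcal S_s$ first, so $\mathcal B$ has exactly that many. Integrating over $s$ gives both equalities. The inequality holds because $A$ has no zero row. ∎

**Lemma 4.** *Let $z_0=0\in\mathbb R^D$ and $z_{k+1}=[z_k+x_k]_+$. Suppose that $\|x_k\|\le X$ and $z_k^{\mathsf T}x_k\le G-0.1G\|z_k\|_\infty$ for all $k$. Then $\|z_k\|\le\sqrt D\,(10+5X^2/G)+X$ for all $k$.*

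*Proof.* We have

$$\|z_{k+1}\|^2\le\|z_k\|^2+2G-0.2G\|z_k\|_\infty+X^2 .$$

If $\|z_k\|_\infty\ge10+5X^2/G$, the norm does not increase. Otherwise $\|z_{k+1}\|\le\sqrt D\,\|z_k\|_\infty+X$ satisfies the bound directly. The claim follows by induction. ∎

## Appendix B: Proof of Proposition 1

All sums run over the indices with $\omega_i>0$. Each $\Pi_i$ has full row rank, so $\Pi_i\mathcal K$ is a body in $\mathbb R^i$. By Lemma 1, the objective in (5) is upper semicontinuous and is finite on the interior of $\mathcal K$. It therefore has a maximizer $c$.

a) The definition of $H_{\mathcal C}$ is monotone in $\mathcal C$. For $\mathcal C\subset\mathbb R^i$, a change of variables gives

$$H_{x+\lambda\mathcal C}(x+\lambda y)=H_{\mathcal C}(y)+i\ln\lambda .$$

Both claims follow, because $\sum_i i\,\omega_i=W$.

b) The objective in (5) depends on $q$ only through $x=\Pi_rq$. Since $\omega_r>0$, the point $\Pi_rc$ is interior to $\Pi_r\mathcal K$. Each $\Pi_ic$ is then interior to $\Pi_i\mathcal K$. Put $\xi_i=-\nabla H_{\Pi_i\mathcal K}(\Pi_ic)$. The gradient with respect to $x$ vanishes at this interior maximum, which gives

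$$\sum_i\omega_i\,\Pi_i^{\mathsf T}\xi_i=0. \tag{19}$$

For any body $\mathcal K'$, substitute $\xi_i$ into the infimum that defines $H_{\Pi_i\mathcal K'}$. The linear terms cancel by (19), and therefore

$$\Psi(\mathcal K')\le\sum_i\omega_i\ln\int_{\Pi_i\mathcal K'}e^{\xi_i^{\mathsf T}y}\,dy,$$

with equality for $\mathcal K'=\mathcal K$.

Let $\mu_i$ be the probability measure on $\Pi_i\mathcal K$ with density proportional to $e^{\xi_i^{\mathsf T}y}$. It is log-concave and has mean $\Pi_ic$. For $\mathcal K'\subseteq\mathcal K$ we obtain

$$\Psi(\mathcal K')-\Psi(\mathcal K)\le\sum_i\omega_i\ln\mu_i(\Pi_i\mathcal K'), \tag{20}$$

and every term on the right is nonpositive.

Let $k\ge1$ be the number of meters kept once the scan has processed meter $j$. Then $w_{j_k}\ge w_j$, and $a^{\mathsf T}$ lies in the row space of $\Pi_k$. For each $i\ge k$ we can thus write $a=\Pi_i^{\mathsf T}a^{(i)}$ with $a^{(i)}\ne0$. The set $\Pi_i\mathcal K'$ lies in the halfspace

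$$\{y:\ (a^{(i)})^{\mathsf T}(y-\Pi_ic)\le0\},$$

whose boundary contains the mean of $\mu_i$. Lemma 2 gives $\ln\mu_i(\Pi_i\mathcal K')\le-\gamma$ for all $i\ge k$. By (20),

$$\Psi(\mathcal K')-\Psi(\mathcal K)\le-\gamma\sum_{i\ge k}\omega_i=-\gamma w_{j_k}\le-\gamma w_j .\qquad∎$$
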